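\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Barely Sublinear Bounds for Quantitative Helly Numbers in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chestnut, Hildebrand, and Zenklusen showed that a system of linear inequalities with exactly $k$ solutions in $\Z^n$ has a subsystem of $o(k)2^n$ inequalities with the same integer solutions. We determine how far this extends when $\Z^n$ is replaced by an arbitrary set $S\subseteq\R^n$ with finite Helly number $h$. For every such set and all large $k$, we show that $O(k/\alpha_j(k))$ inequalities suffice, where $\alpha_j$ is the $j$th function of the inverse Ackermann hierarchy and $j=O_n(h)$. This answers a question of Averkov, Gonz\'alez Merino, Paschke, Schymura, and Weltge in every dimension. We also construct subsets of $\Z^2$ with Helly number at most $4j+4$ for which $\Omega(k/\alpha_j(k))$ inequalities are needed. For fixed $n\geq 2$, the two bounds match up to a constant factor in the index $j$.
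\end{abstract}

\section{Introduction}

The \emph{Helly number} $h(S)$ of a set $S\subseteq\R^n$ is the least $h$ such that finitely many convex sets share a point of $S$ whenever every $h$ or fewer of them do. Helly's theorem gives $h(\R^n)=n+1$, and the theorem of Doignon~\cite{doignon}, Bell~\cite{bell}, and Scarf~\cite{scarf} gives $h(\Z^n)=2^n$. We study the following quantitative version, which is due to Aliev et al.~\cite{aliev} for $S=\Z^n$.

\begin{definition}[\cite{averkov}]
For $S\subseteq\R^n$ and $k\geq0$, let $c(S,k)$ be the least $m$ with the following property. Whenever finitely many convex sets have exactly $k$ points of $S$ in common, some $m$ or fewer of them already have exactly $k$ points of $S$ in common.
\end{definition}

Allowing only closed halfspaces does not change this number~\cite[Lemma 8]{averkov}. So $c(S,k)$ is the largest size of an irredundant system of linear inequalities with $k$ solutions in $S$.

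Aliev et al.\ proved $c(\Z^n,k)=O(k)2^n$. Using parity classes and additive combinatorics, Chestnut, Hildebrand, and Zenklusen~\cite{chz} obtained the sublinear bound
\begin{equation}\label{eq:chz}
c(\Z^n,k)\leq k\,e^{-\Omega(\log^{1/7}k)}\cdot h(\Z^n).
\end{equation}
Averkov et al.~\cite{averkov} then showed $c(\Z^n,k)=\Theta(k^{(n-1)/(n+1)})$ for fixed $n$, by means of the geometry of numbers. They also showed that the linear bound needs no arithmetic. Call $S$ \emph{discrete} if its bounded subsets are finite. Every discrete $S$ with at least two points satisfies
\begin{equation}\label{eq:linear}
c(S,k)\leq\lfloor (k+1)/2\rfloor\,(h(S)-2)+h(S).
\end{equation}
Their first open question asks whether sublinearity also needs no arithmetic: does every discrete $S\subseteq\R^n$ with $h(S)<\infty$ satisfy $c(S,k)=o(k)$?

The abstract Helly property cannot give this. Subtrees of a tree have Helly number two. Yet a tree with $k$ inner nodes, all of degree three, has $k+2$ leaves, and deleting one leaf at a time gives $k+2$ subtrees that are all needed to cut out the inner nodes. A positive answer must therefore use the geometry of $\R^n$.

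\subsection*{Our Contributions}

We show that the answer is yes, and that the saving over~\eqref{eq:linear} is of inverse Ackermann type. Write $f^{(t)}$ for the $t$-fold iterate of $f$, and define
\[
A_1(t)=2t,\qquad A_{j+1}(t)=A_j^{(t)}(1),\qquad \alpha_j(k)=\min\{t\geq0 : A_j(t)\geq k\}.
\]
Thus $\alpha_2(k)=\lceil\log_2k\rceil$ and $\alpha_3(k)=\log^*k$. Each $\alpha_j$ tends to infinity.

\begin{theorem}\label{thm:upper}
For every $n\geq1$ there is an integer $\gamma_n$ with the following property. Let $S\subseteq\R^n$ be any set with $h(S)\leq h$, where $h\geq2$ is an integer, and let $j=\gamma_nh$. Then
\[
c(S,k)\leq\frac{k}{\alpha_j(k)-2}\qquad\text{for all }k>A_j(3).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $j\geq2$ there is a set $S\subseteq\Z^2$ with $h(S)\leq4j+4$ and
\[
c(S,k)\geq\frac{k}{4\alpha_j(k)+6}\qquad\text{for all }k\geq1.
\]
\end{theorem}

Theorem~\ref{thm:upper} is the main result, and it does not require $S$ to be discrete. Theorem~\ref{thm:lower} shows that its form is correct for every $n\geq2$, since a planar set can be placed in $\R^n$. For instance, the saving in~\eqref{eq:chz} already fails for a set with Helly number at most $12$. We do not determine the best $\gamma_n$, and we do not improve the known bounds for $\Z^n$ itself.

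Theorem~\ref{thm:upper} amounts to a superlinear lower bound on the size of a point set that has $m$ vertices and no large empty polytope. Horton~\cite{horton} constructed large planar sets in general position without empty heptagons; see~\cite{bch} for higher dimensions. The closest earlier work we know is by Valtr~\cite{valtr} and by Kun and Lippner~\cite{kunlippner}. They proved that a large planar set in general position with no large empty convex polygon spans a triangle containing many of its points, and Valtr proved an analogue in odd dimensions. Our Theorem~\ref{thm:cover} says that, in every dimension, \emph{all} points of such a set can be covered by a sublinear number of disjoint simplices inside its convex hull.

Here is the idea. Suppose some points of a small cluster form an empty polytope together with a distant viewpoint $z$. If a closer point sees the cluster in the same way as $z$, the polytope can be given one more vertex. To repeat this with larger clusters, the cone from $z$ over a typical cluster must avoid the other distant points. For a convex polygon the clusters can be arcs, and averaging works because the cones from a vertex over disjoint arcs meet only at the apex. In higher dimensions the cones may overlap heavily. Cutting by hyperplanes through $z$ repairs this for one viewpoint, but we need a single hierarchy of clusters that serves an unbounded number of them. We use a weak $\epsilon$-net to replace the viewpoints by boundedly many points, project from each of these, and apply induction on the dimension.

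Section~\ref{sec:holes} reduces the problem to empty polytopes and shows how to enlarge them. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Expanding a Hole}\label{sec:holes}

A \emph{vertex} of a finite set $X\subseteq\R^n$ is a vertex of $\conv(X)$. A finite subset $Y$ of a set $X$ is an \emph{island} if $X\cap\conv(Y)=Y$. A \emph{hole} is an island all of whose points are its vertices. Subsets of holes are holes, and a hole of an island of $X$ is a hole of $X$. For discrete $X$, the Helly number $h(X)$ equals the supremum of the sizes of its holes~\cite{hoffman}; see also~\cite[Theorem 2]{averkov}.

As in Bell's argument~\cite{bell}, we first replace each constraint by a witness point.

\begin{lemma}\label{lem:witness}
Let $h(S)\leq h$. Suppose that the convex sets $C_1,\dots,C_m$ have exactly $k$ points of $S$ in common and that omitting any one of them increases this number. Then some $X\subseteq S$ with $|X|=k+m$ has at least $m$ vertices and satisfies $h(X)\leq h$.
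\end{lemma}

\begin{proof}
Let $X_0$ be the set of the $k$ common points. For each $i$ choose $v_i\in S\setminus C_i$ lying in all the other sets, and let $X=X_0\cup\{v_1,\dots,v_m\}$. Since $\conv(X\setminus\{v_i\})\subseteq C_i$, the $v_i$ are distinct vertices of $X$.

Suppose that $G$ is a hole of $X$ with $h+1$ points. Every $h$ of the sets $\conv(G\setminus\{g\})$, $g\in G$, share a point of $G$, so all of them share a point $y\in S$. For each $i$ we have $y\in\conv(X\setminus\{v_i\})\subseteq C_i$. Hence $y\in X_0\cap\conv(G)\subseteq G$. But then $y\in\conv(G\setminus\{y\})$, a contradiction.
\end{proof}

The next lemma makes precise what it means for two points to see a cluster in the same way.

\begin{lemma}\label{lem:regions}
For every set $Y\subseteq\R^n$ of at most $N$ points, there is a partition of $\R^n$ into at most $3^{nN^n}$ parts, called the \emph{regions} of $Y$, with the following property. If $z,z'$ lie in the same region, $a\in Y$, $G\subseteq Y$, and $a\in\conv(G\cup\{z,z'\})$, then $a\in\conv(G\cup\{z\})$.
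\end{lemma}

\begin{proof}
The points of $Y$ span at most $N^n$ proper affine subspaces. Write each as an intersection of at most $n$ hyperplanes, and let the regions be the relatively open faces of the resulting arrangement. They are convex.

We may assume $a\notin\conv(G)$. Then
\[
\Gamma=\{y : a\in\conv(G\cup\{y\})\}=a+\cone(a-G).
\]
The affine hulls of $\Gamma$ and of its facets are spanned by points of $Y$, so $\Gamma$ is a union of regions. By hypothesis the segment $[z,z']$ meets $\Gamma$. It lies in one region, so $z\in\Gamma$.
\end{proof}

\begin{lemma}\label{lem:tower}
Let $X\subseteq\R^n$ be finite and let $s_0<s_1<\dots<s_{2h}<t$ be integers. Let $X_{s_0}\subseteq X_{s_0+1}\subseteq\dots\subseteq X_t$ be islands of $X$, and let $z_s\in X_s\setminus X_{s-1}$ for $s_0<s\leq t$. Suppose that each pair $(s,u)=(s_i,s_{i+1})$ with $0\leq i<2h$ satisfies
\begin{enumerate}
\item[\textup{(i)}] $X\cap\conv(X_s\cup\{z_t\})\subseteq X_u\cup\{z_t\}$, and
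\item[\textup{(ii)}] one of $z_{s+1},\dots,z_u$ lies in the same region of $X_s$ as $z_t$.
\end{enumerate}
Then $X$ has a hole with $h+1$ points.
\end{lemma}

\begin{proof}
For $l=0,\dots,h$ we find a hole $G$ consisting of $z_t$ and $l$ points of $X_{s_{2l}}$. Start with $G=\{z_t\}$.

Given $G$ for some $l<h$, let $z'\in X_{s_{2l+1}}\setminus X_{s_{2l}}$ be the point provided by (ii) for $i=2l$. Every point of $G$ is a vertex of $G\cup\{z'\}$. For $z_t$ this holds because all the other points lie in the island $X_{t-1}$. For the remaining points it follows from Lemma~\ref{lem:regions}.

Among the points $y\in X\setminus G$ in $\conv(G\cup\{z'\})$, which include $z'$, choose one for which $\conv(G\cup\{y\})$ is inclusion-minimal. The points of $G$ are vertices of $G\cup\{y\}$. So is $y$, because $G$ is an island. By minimality, $G\cup\{y\}$ is a hole. Finally, $y\in X_{s_{2l+2}}$ by (i) for $i=2l+1$.
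\end{proof}

We will choose the indices $s_i$ by a nested pigeonhole argument, of the kind used for the strong regularity lemma~\cite{afks}. We need a randomized form, in which the distribution of the indices does not depend on the quantities being pigeonholed. Given a function $b$ with positive integer values, define
\begin{equation}\label{eq:F}
F_1(q)=q+2,\qquad F_{r+1}(q)=F_r^{(b(q))}(q+2).
\end{equation}

\begin{lemma}\label{lem:scales}
Let $r,q\geq1$ and $L=F_r(q)$. There is a random sequence of integers $q=s_0<s_1<\dots<s_r\leq L$, with all gaps at least two, that has the following property. For every choice of nondecreasing functions $\Phi_s\colon\{s+1,\dots,L\}\to[0,b(s)]$, $q\leq s<L$,
\[
\E\bigl[\Phi_{s_i}(s_r)-\Phi_{s_i}(s_{i+1})\bigr]\leq1\qquad\text{for }0\leq i<r.
\]
\end{lemma}

\begin{proof}
For $r=1$ take $(q,q+2)$. To pass from $r$ to $r+1$, put $x_0=q+2$ and $x_{l+1}=F_r(x_l)$. Choose $l$ uniformly from $\{0,\dots,b(q)-1\}$, and follow $s_0=q$ by the random sequence for $r$ that starts at $x_l$. For $i\geq1$ the inequality holds by induction, after conditioning on $l$. For $i=0$ the expectation is at most
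\[
\frac1{b(q)}\sum_{l<b(q)}\bigl(\Phi_q(x_{l+1})-\Phi_q(x_l)\bigr)\leq1.\qedhere
\]
\end{proof}

\section{Asymptotic Upper Bounds}\label{sec:upper}

To make the induction on the dimension work, we prove more than a bound on the number of vertices.

\begin{definition}
A \emph{cell} is the relative interior of a simplex of any dimension. In particular, a single point is a cell. A \emph{cover} of a finite set $Y$ is a family of pairwise disjoint cells, each meeting $Y$, whose union contains $Y$.
\end{definition}

\begin{theorem}\label{thm:cover}
For every $n\geq1$ there is an integer $\gamma_n$ such that the following holds for all integers $h\geq2$ and $q\geq3$. Every finite $X\subseteq\R^n$ with $h(X)\leq h$ and $|X|\geq A_{\gamma_nh}(q)$ has a cover by at most $|X|/q$ cells contained in $\conv(X)$.
\end{theorem}

In such a cover each vertex of $X$ is a cell by itself, so $X$ has at most $|X|/q$ vertices. This gives the main result.

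\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $m$ and $X$ be as in Lemma~\ref{lem:witness}, and put $q=\alpha_j(k)-1\geq3$. Then $|X|\geq k>A_j(q)$. Hence $m\leq(k+m)/q$, that is, $m\leq k/(q-1)$.
\end{proof}

We fix two conventions for the proof of Theorem~\ref{thm:cover}. First, halfspaces may be open or closed. A cell is an intersection of at most $2n+1$ halfspaces. Conversely, a bounded intersection of $O_n(1)$ halfspaces splits into $O_n(1)$ cells, as one sees by triangulating its closure. Cells that miss the set being covered are discarded without comment.

Second, call a function $K$, which may depend on $n$ and $h$, \emph{tame} if $K(q)\leq A_{\gamma h}(q)$ for all $q\geq3$, where $\gamma$ depends only on $n$. When a tame function serves as an upper bound, we replace it by $A_{\gamma h}$ if necessary, so that it is increasing, integer valued, and at least $q$. For $j\geq2$ and $q\geq3$, the recursion $A_{j+1}(q)=A_j(A_{j+1}(q-1))$ gives
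\begin{equation}\label{eq:ack}
A_j(q+1)\leq A_{j+1}(q),\qquad A_j^{(q)}(q)\leq A_{j+1}(2q)\leq A_{j+3}(q).
\end{equation}
So a sum, a product, a composition, an exponential $2^{K}$, or a diagonal iterate $q\mapsto K^{(q)}(q)$ raises the index by at most three. Applying $O_n(h)$ such operations to tame functions gives a tame function.

For $n=1$, three cells always suffice. From now on let $n\geq2$, and assume Theorem~\ref{thm:cover} in dimension $n-1$. Covering small sets by singletons, we obtain a tame $K$ such that, for all $q\geq3$,
\begin{equation}\label{eq:ind}
\parbox{0.8\textwidth}{every finite $Y\subseteq\R^{n-1}$ with $h(Y)\leq h$ has a cover by at most $|Y|/q+K(q)$ cells contained in $\conv(Y)$.}
\end{equation}

\subsection{Cutting along shadows}

We begin by showing that a cover in dimension $n-1$ can be made to respect a convex set of arbitrary complexity. A \emph{hemispace} is a convex set with convex complement. By Kakutani's theorem~\cite{kakutani}, any two disjoint convex sets lie in complementary hemispaces.

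\begin{lemma}\label{lem:separate}
There is a tame $K_1$ such that the following holds for all $q\geq3$. Let $Y\subseteq\R^{n-1}$ be finite with $h(Y)\leq h$, and let $B\subseteq\R^{n-1}$ be convex. Then $Y$ has a cover by at most $|Y|/q+K_1(q)$ cells, each contained in $B$ or disjoint from $B$.
\end{lemma}

\begin{proof}
Put $M=3qK(3q)$. As long as some hemispace disjoint from $B$ contains at least $M$ of the remaining points of $Y$, remove all remaining points in it as one group. Let $Y'$ be what is left. There are at most $|Y|/M$ groups. The groups and $Y'$ are islands of $Y$ with pairwise disjoint convex hulls, and the hulls of the groups miss $B$. Applying~\eqref{eq:ind} with $3q$ to each group and to the island $Y'\cap B$ uses at most
\[
\frac{|Y|}{3q}+\Bigl(\frac{|Y|}{M}+1\Bigr)K(3q)=\frac{2|Y|}{3q}+K(3q)
\]
cells. We cover $Y'\setminus B$ by singletons, and it remains to count them.

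Split $Y'$ into convex layers by repeatedly removing all vertices. A point $y\in Y'\setminus B$ lies in a hemispace disjoint from $B$, which contains fewer than $M$ points of $Y'$. If $y$ is in the $i$th layer, it is in the convex hull of each of the first $i$ layers, so this hemispace meets each of them. Hence $i<M$. Each layer is the vertex set of an island of $Y$, so by~\eqref{eq:ind} it has at most $|Y|/(3qM)+K(3qM)$ points. Thus $K_1(q)=K(3q)+MK(3qM)$ works.
\end{proof}

For the rest of the proof, fix a finite $X\subseteq\R^n$ with $h(X)\leq h$ and let $P=\conv(X)$. Call a cell \emph{inner} if it is contained in $P$.

\begin{lemma}\label{lem:shadow}
There is a tame $K_2$ such that the following holds for all $q\geq3$. Let $\Delta$ be a cell, let $H$ be a halfspace disjoint from $\Delta$, and let $w\in P$. Then $Y=X\cap\Delta$ has a cover by at most $|Y|/q+K_2(q)$ cells contained in $\Delta$, each of which is inner or disjoint from
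\[
B(H,w)=\conv\bigl((P\cap H)\cup\{w\}\bigr).
\]
\end{lemma}

\begin{proof}
If $w\in H$, then $B(H,w)\subseteq H$ and the single cell $\Delta$ works. Otherwise translate so that $w=0$, and consider the convex cone
\[
C=\{\lambda y : \lambda>0,\ y\in P\cap H\}.
\]
We have $B(H,w)\subseteq C\cup\{0\}$. We also have $C\cap\Delta\subseteq P$, because $\lambda y\in P$ for $\lambda\leq1$ and $\lambda y\in H$ for $\lambda\geq1$.

Choose a nonzero linear function $f$ that vanishes nowhere on $Y\setminus\{0\}$. Project the points of $Y$ with $f>0$ to the hyperplane $\{f=1\}$ by $y\mapsto y/f(y)$. This map sends convex combinations to convex combinations with the same support. Therefore, choosing one preimage for each point of a hole of the image gives a hole of $Y$. So the image has no hole with more than $h$ points.

Apply Lemma~\ref{lem:separate} to the image and the convex set $C\cap\{f=1\}$. For each resulting cell $\sigma$, the set $\Delta\cap\R_{>0}\sigma$ is either contained in $C\cap\Delta\subseteq P$ or disjoint from $C\cup\{0\}$. It is a bounded intersection of $O_n(1)$ halfspaces, so we can split it into $O_n(1)$ cells. Do the same with $-f$, and add the inner cell $\{0\}$ if $0\in Y$. The constant factor is absorbed by applying Lemma~\ref{lem:separate} with a constant multiple of $q$.
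\end{proof}

To serve many viewpoints at once we use the weak $\epsilon$-net theorem.

\begin{theorem}[Alon, B\'ar\'any, F\"uredi, and Kleitman~\cite{abfk}]\label{thm:net}
For every finitely supported probability measure $\nu$ on $\R^n$ and every $0<\epsilon<1$, some set of $O_n(\epsilon^{-n-1})$ points meets every convex set of measure at least $\epsilon$.
\end{theorem}

Given cells $\Delta'\subseteq\Delta$ and a point $z\in P$, we say that $\Delta'$ is \emph{crossed from $z$ in $\Delta$} if it meets a segment joining $z$ to a point of $P\setminus\Delta$. A cover \emph{refines} another if each of its cells is contained in a cell of the other.

\begin{lemma}\label{lem:clean}
There is a tame $K_3$ such that the following holds for all $q\geq3$. Let $\F$ be a cover of $X$ by at most $|X|/K_3(q)$ cells. For each $\Delta\in\F$, let $\nu_\Delta$ be a finitely supported probability measure on $P$. Then $\F$ is refined by a cover of $X$ with at most $|X|/q$ cells in which every non-inner cell $\Delta'\subseteq\Delta\in\F$ satisfies
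\[
\nu_\Delta\{z : \Delta'\text{ is crossed from $z$ in }\Delta\}\leq1/q.
\]
\end{lemma}

\begin{proof}
For each $\Delta\in\F$, write $\R^n\setminus\Delta$ as a union of at most $2n+1$ halfspaces $H$, and keep those that meet $P$. Apply Theorem~\ref{thm:net} to $\nu_\Delta$ with $\epsilon=1/((2n+1)q)$, and let $W_\Delta$ consist of the resulting points that lie in $P$. List the pairs $(H,w)$ with $w\in W_\Delta$. There are at most $\rho=O_n(q^{n+1})$ of them.

We refine $\F$ in $\rho$ rounds. In round $i$, apply Lemma~\ref{lem:shadow} to every current cell inside $\Delta$, using the $i$th pair of $\Delta$ if there is one. Put $g(p)=2pK_2(2p)$. If a round starts with at most $|X|/g(p)$ cells and uses the parameter $2p$, then it ends with at most
\[
\frac{|X|}{2p}+K_2(2p)\frac{|X|}{g(p)}=\frac{|X|}{p}
\]
cells. So the tame function $K_3(q)=g^{(\rho)}(q)$ gives the required number of cells.

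Let $\Delta'\subseteq\Delta$ be a final cell that is not inner. No cell containing it is inner, so it is disjoint from $B(H,w)$ for every listed pair. For each $H$, let
\[
Z_H=\{z\in P : \Delta'\cap B(H,z)\neq\emptyset\}.
\]
Since $\Delta'$ misses $H$, this is the set of points of $P$ of the form $(1+\mu)x-\mu y$ with $x\in\Delta'$, $y\in P\cap H$, and $\mu\geq0$. Convex combinations of such points have the same form, so $Z_H$ is convex. It misses $W_\Delta$, and hence $\nu_\Delta(Z_H)<\epsilon$. If $\Delta'$ is crossed from $z$ in $\Delta$, then $z$ lies in one of these at most $2n+1$ sets.
\end{proof}

\subsection{Completing the induction}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
There is an integer $\kappa\geq1$, depending only on $n$, for which the following \emph{trimming} step is possible. Given a cell $\Delta$, a point $z\in X\cap\Delta$, and an integer $N\geq1$, we can cover $X\cap\Delta$ by at most $\kappa(1+|X\cap\Delta|/N)$ cells inside $\Delta$, so that each contains at most $N$ points of $X$ and one of them is $\{z\}$. Indeed, cut $\Delta$ into slabs by generic parallel hyperplanes, cut the slab containing $z$ by the $n$ axis-parallel hyperplanes through $z$, and split all parts into cells.

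Define
\[
N_0=3,\qquad N_{s+1}=2\kappa K_3(4^sN_s),\qquad b(s)=8h\bigl(3^{nN_s^n}+4sN_{s+1}\bigr),
\]
and let $L=F_{2h+1}(q)$ as in~\eqref{eq:F}. The sequence $N_s$ is increasing and $N_s\geq2^s$, so $N_{s+1}\leq2\kappa K_3(N_s^3)$. Thus $s\mapsto N_s$ and $b$ are tame. Each of the $2h$ steps of~\eqref{eq:F} takes a bounded number of the operations listed after~\eqref{eq:ack}, so $q\mapsto N_L$ is tame as well. It therefore suffices to find the cover when $|X|\geq N_L$. After increasing $q$ by $O_n(h)$, we may assume
\begin{equation}\label{eq:q}
2^q\geq\max\{4\kappa q,\,8h\}.
\end{equation}
Let $s_0,\dots,s_{2h+1}$ be the random sequence of Lemma~\ref{lem:scales}, and write $\tau=s_{2h+1}$.

We construct covers $\F_L,\F_{L-1},\dots,\F_q$ of $X$, each refining the previous one. They depend on the distribution of $\tau$ but not on its value. The cover $\F_s$ will have at most $2\kappa|X|/N_s$ cells, each containing at most $N_s$ points of $X$. In each cell of each $\F_s$ we select one point of $X$ as its \emph{viewpoint}.

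To obtain $\F_L$, trim one large cell containing $X$ with $N=N_L$. Now suppose that $\F_{s+1}$ and its viewpoints are given. For $\Delta\in\F_{s+1}$, let $\nu_\Delta$ be the distribution of the viewpoint of the cell of $\F_{\max\{\tau,s+1\}}$ that contains $\Delta$. By the definition of $N_{s+1}$, Lemma~\ref{lem:clean} applies with parameter $4^sN_s$. Trim the resulting cells with $N=N_s$ so that every viewpoint of $\F_{s+1}$ becomes a cell by itself. This gives $\F_s$, which has at most $\kappa|X|/(4^sN_s)+\kappa|X|/N_s\leq2\kappa|X|/N_s$ cells.

For $x\in X$, let $\Delta_s(x)$ be the cell of $\F_s$ containing $x$, let $z_s(x)$ be its viewpoint, and let $X_s(x)=X\cap\Delta_s(x)$. Put
\[
U_s=\{x\in X : \Delta_s(x)\text{ is not inner}\},
\]
so that $U_q\subseteq\dots\subseteq U_L$. For $s<t$, let $D_{s,t}$ be the set of $x\in U_s$ for which $\Delta_s(x)$ is crossed from $z_t(x)$ in $\Delta_{s+1}(x)$. For $s\geq t$, let $D_{s,t}=\emptyset$. A cell containing a non-inner cell is non-inner, and a cell containing a crossed cell is crossed. So Lemma~\ref{lem:clean} gives
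\begin{equation}\label{eq:D}
\E|D_{s,\tau}|\leq\frac{|X|}{4^sN_s}.
\end{equation}

By~\eqref{eq:q}, the cover $\F_q$ has at most $|X|/(2q)$ cells. If $|U_q|\leq|X|/(2q)$, then the inner cells of $\F_q$ and the singletons of $U_q$ form the desired cover. So assume $|U_q|>|X|/(2q)$. We will reach a contradiction by finding a hole with $h+1$ points.

For $x\in U_q$, the sets $X_s(x)$ are nested islands. For $s>q$ we have $z_s(x)\notin X_{s-1}(x)$, because $\{z_s(x)\}$ is an inner cell of $\F_{s-1}$ and $\Delta_{s-1}(x)$ is not inner. It remains to arrange conditions (i) and (ii) of Lemma~\ref{lem:tower}.

\begin{claim}\label{claim:block}
Let $q\leq s$ and $s+2\leq u<t\leq L$. The number of $x\in U_q$ for which (i) fails is at most
\[
|D_{s,t}|+N_{s+1}\bigl(|D_{u-1,t}|+|U_t|-|U_{u-1}|\bigr).
\]
\end{claim}

\begin{proof}
\renewcommand{\qedsymbol}{$\Diamond$}
Suppose that (i) fails for $x$, and write $z=z_t(x)$. Then some $y\in X\setminus X_u(x)$ with $y\neq z$ lies on a segment $[z,p]$, where $p\in\conv(X_s(x))\subseteq P\cap\Delta_s(x)$. We say that $y$ \emph{blocks} $x$.

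By convexity $y\in\Delta_t(x)$, so $y\in U_t$ and $z_t(y)=z$. The cells $\Delta_u(y)$ and $\Delta_u(x)$ are disjoint, so $p\in P\setminus\Delta_u(y)$. Hence $\Delta_{u-1}(y)$ is crossed from $z$ in $\Delta_u(y)$. It follows that every blocking point lies in $D_{u-1,t}\cup(U_t\setminus U_{u-1})$.

Now fix a blocking point $y$, and let $e$ be the last point of $P$ on the ray from $z=z_t(y)$ through $y$. If $y$ blocks $x$, then $[z,e]$ meets $\Delta_s(x)$. If also $x\notin D_{s,t}$, this forces $e\in\Delta_{s+1}(x)$. At most one cell of $\F_{s+1}$ contains $e$, so $y$ blocks at most $N_{s+1}$ points outside $D_{s,t}$.
\end{proof}

Choose $x$ uniformly from $U_q$, independently of the $s_i$. Let $\psi_s(t)$ be the expected number of regions of $X_s(x)$ that contain one of $z_{s+1}(x),\dots,z_t(x)$. For fixed $s<u<t$, condition (ii) fails with probability at most $\psi_s(t)-\psi_s(u)$. Put
\[
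\phi(t)=\frac{|U_t|+|U_{t-1}|}{|X|},\qquad \Phi_s(t)=8h\bigl(\psi_s(t)+2sN_{s+1}\phi(t)\bigr).
\]
Each $\Phi_s$ is nondecreasing, with values in $[0,b(s)]$ by Lemma~\ref{lem:regions}.

For $s,u,t$ as in Claim~\ref{claim:block}, we have $|U_t|-|U_{u-1}|\leq(\phi(t)-\phi(u))|X|$, as well as $q\leq s<u-1$ and $N_{s+1}\leq N_{u-1}$. Since $|U_q|>|X|/(2q)$, the probability that (i) or (ii) fails is at most
\[
\frac{\Phi_s(t)-\Phi_s(u)}{8h}+\frac{2q}{|X|}\sum_{a=q}^{L}N_a|D_{a,t}|.
\]
Substitute $(s,u,t)=(s_i,s_{i+1},\tau)$, where $0\leq i<2h$, and take expectations. By Lemma~\ref{lem:scales}, \eqref{eq:D}, and~\eqref{eq:q}, the result is at most
\[
\frac1{8h}+2q\sum_{a\geq q}4^{-a}\leq\frac1{4h}.
\]
So with probability at least $1/2$, both conditions hold for all $2h$ values of $i$. Lemma~\ref{lem:tower} then gives a hole with $h+1$ points, contrary to $h(X)\leq h$.
\end{proof}

Because the index is linear in $h$, we can also let the holes grow. Let $\alpha(N)=\min\{j\geq1 : A_j(3)\geq N\}$ be the inverse Ackermann function.

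\begin{corollary}\label{cor:alpha}
Let $q\geq3$ and $N\geq2$ be integers. Every set of $N$ points in $\R^n$ with more than $N/q$ vertices has a hole with at least $(\alpha(N)-q)/\gamma_n$ points.
\end{corollary}

\begin{proof}
If the largest hole has $h$ points, then $N<A_{\gamma_nh}(q)\leq A_{\gamma_nh+q}(3)$ by Theorem~\ref{thm:cover} and~\eqref{eq:ack}.
\end{proof}

\section{Asymptotic Lower Bounds}\label{sec:lower}

We build the set of Theorem~\ref{thm:lower} by repeated doubling. After each doubling we add a high row of points that keeps holes from growing. Placing one set high above another is Horton's device~\cite{horton}. Most rows will be very sparse, following a recursion of the type used by Yao~\cite{yao} for range queries and by Alon et al.~\cite{aknss} for weak $\epsilon$-nets.

A \emph{configuration of width $w$}, for an integer $w$, is a finite nonempty set $Y\subseteq\Z^2$ whose abscissas lie in the open interval $(0,w)$. A point of $Y$ is a \emph{lower vertex} if some nonvertical line through it has all other points of $Y$ strictly above it. A subset $G\subseteq Y$ is \emph{open} if there are no $a,b\in G$ and $p\in Y$ with $a_1<p_1<b_1$ and $p$ on or above the line $ab$. Let $\omega(Y)$ be the largest number of distinct abscissas in an open subset of $Y$.

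An open set in convex position has at most $\omega(Y)+2$ points. Indeed, it has at most two points on each vertical line. If it had two on a line that is neither leftmost nor rightmost, the upper one would lie in the triangle formed by the lower one and a point from each side.

Let $Y$ have width $w$. A configuration $Z$ of width $Mw$ is \emph{built from $M$ copies of $Y$} if two conditions hold. First, for $0\leq i<M$, its part in the strip $iw<x<(i+1)w$ is the image of $Y$ under a map $(x,y)\mapsto(x+iw,\,y+\lambda_ix+\mu_i)$. Second, the lower vertices of these copies are lower vertices of $Z$. The points of $Z$ outside the copies are \emph{extra}. Maps of this form preserve holes, open sets, and lower vertices, and the relation ``built from'' is transitive.

\begin{lemma}\label{lem:double}
If $Z$ is built from $M$ copies of $Y$, then $Z$ is an island of a configuration $Z'$ that is built from $2M$ copies of $Y$ and satisfies
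\[
|Z'|=2|Z|+2M-1,\qquad \omega(Z')\leq\omega(Y)+2,\qquad h(Z')\leq\max\{h(Z),\,2\omega(Z)+6\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal L$ consist of the nonvertical lines through two points of $Z$, together with one witnessing line for each lower vertex. Let $\sigma(x,y)=(x+Mw,\,y+\lambda x)$, so that $\sigma^{-1}(x,y)=(x-Mw,\,y+\lambda(Mw-x))$. For a large integer $\lambda$, both $\sigma(Z)$ and $\sigma^{-1}(Z)$ lie strictly above all lines of $\mathcal L$. The latter means that $Z$ lies strictly above all lines of $\sigma(\mathcal L)$. Let
\[
R=\{(iw,T) : 0<i<2M\},
\]
where the integer $T$ is so large that $R$ lies above all these points and lines. Put $Z'=Z\cup\sigma(Z)\cup R$. Then $Z'$ is built from $2M$ copies of $Y$, has the stated size, and contains $Z$ as an island.

Because of $R$, an open subset of $Z'$ cannot have points strictly on both sides of a line $x=iw$. So it lies in one closed strip $iw\leq x\leq(i+1)w$, and its part in the interior of that strip is open in a copy of $Y$. This proves $\omega(Z')\leq\omega(Y)+2$.

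Let $G$ be a hole of $Z'$ contained in neither $Z$ nor $\sigma(Z)$, and pick $z\in G\setminus Z$. Suppose that $a,b\in G\cap Z$ and $p\in Z$ violate openness. Since $z$ is above the lines $ap$ and $pb$, the point $p$ lies in the triangle $abz$, which is impossible in a hole. So $G\cap Z$ is open in $Z$, and likewise $G\cap\sigma(Z)$ is open in $\sigma(Z)$. Also $|G\cap R|\leq2$. Hence $|G|\leq2(\omega(Z)+2)+2$.
\end{proof}

Define $M_0(t)=M_r(0)=1$ and, for $r\geq1$,
\[
M_r(t+1)=2M_r(t)\,M_{r-1}(M_r(t)).
\]
Then $M_1(t)=2^t=A_2(t)$, and induction gives $M_r(t)\geq A_{r+1}(t)$ for all $r\geq1$.

\begin{lemma}\label{lem:recursion}
For every configuration $Y$ and every $r\geq0$ there are configurations $Y=Y_0\subseteq Y_1\subseteq\cdots$, each an island of the next, such that $Y_t$ is built from $M_r(t)$ copies of $Y$ with at most $2tM_r(t)$ extra points, and
\[
\omega(Y_t)\leq\omega(Y)+2r,\qquad h(Y_t)\leq\max\{h(Y),\,2\omega(Y)+4r+6\}.
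\]
\end{lemma}

\begin{proof}
For $r=0$ take $Y_t=Y$. Let $r\geq1$, suppose that $Y_t$ is given, and put $M=M_r(t)$ and $M'=M_{r-1}(M)$. Apply Lemma~\ref{lem:double} to $Z=Y_t$. The resulting $Z'$ is built from $2M$ copies of $Y$ with at most $2M(2t+1)$ extra points. It has $\omega(Z')\leq\omega(Y)+2$ and obeys the stated bound on holes.

Now apply the case $r-1$ to $Z'$, and let $Y_{t+1}$ be the term with index $M$. It is built from $M'$ copies of $Z'$ with at most $2MM'$ further points. So it is built from $2MM'=M_r(t+1)$ copies of $Y$ with at most $2MM'(2t+2)$ extra points. The remaining two bounds follow from $\omega(Z')+2(r-1)\leq\omega(Y)+2r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:recursion} with $r=j-1$ to $Y=\{(1,0)\}$, which has width two, and let $S=\bigcup_tY_t$. Each $Y_t$ is an island of $S$, and each hole of $S$ is a hole of some $Y_t$. Hence $h(S)\leq4j+4$.

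Given $k$, put $t=\alpha_j(k)+1$ and $M=M_{j-1}(t)\geq A_j(t)\geq2k$. The set $Y_t$ has at least $M$ vertices and at most $(2t+1)M$ points. Order it by a generic linear function and split it into at most $2|Y_t|/k$ runs of at most $k$ consecutive points. Some run contains vertices $v_1,\dots,v_m$ of $Y_t$ with
\[
m\geq\frac{k}{2(2t+1)}=\frac{k}{4\alpha_j(k)+6}.
\]
Since $k+m\leq2k\leq|Y_t|$, we can extend it to a run $X$ of exactly $k+m$ points, which is an island of $S$. The $m$ sets $\conv(X\setminus\{v_i\})$ have exactly $k$ points of $S$ in common, and omitting the $i$th set adds $v_i$. Thus $c(S,k)\geq m$.
\end{proof}

The same sets limit two other improvements. First, $Y_3$ has $N\geq A_j(3)$ points, at least $N/7$ vertices, and no hole with more than $4\alpha(N)+4$ points. So the order $\alpha(N)$ in Corollary~\ref{cor:alpha} is best possible for fixed $n\geq2$ and $q\geq8$. These examples are planar, and we do not know the right order for sets in general position in dimension $n\geq3$.

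Second, the sublinear bound on vertices does not extend to edges when $n\geq4$. Translate $Y_t$, for $t\geq1$, so that the origin is interior to its convex hull, and let
\[
X=(Y_t\times\{0\})\cup(\{0\}\times Y_t)\subseteq\R^4,\qquad N=|X|.
\]
A hole of $X$ meets each of the two parts in a hole, so $h(X)\leq8j+8$. Every vertex of one part spans an edge of $\conv(X)$ with every vertex of the other. Since $t\leq\alpha_j(N)$, this gives at least $N^2/(4\alpha_j(N)+2)^2$ edges. In particular, the cells in Theorem~\ref{thm:cover} cannot be required to form a triangulation of $\conv(X)$.

\end{document}
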